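# A SHORT PROOF THAT LOCAL MONOTONICITY CHARACTERIZES VARIATIONAL CONVEXITY AT A REGULAR SUBGRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that a lower semicontinuous function $f$ on $\mathbb R^n$ is variationally convex at a point, for a regular subgradient there, exactly when its subgradient mapping is $f$-locally monotone. That theorem and its strong counterpart are proved here in full by an elementary argument. Both of the difficult implications come from minimizing $f$ plus one explicit smooth penalty over a ball. A piecewise linear example in the plane shows that regularity of the subgradient cannot be omitted, even when the local monotonicity is maximal.

**Keywords:** *variational convexity, local maximal monotonicity, regular subgradients, monotonically related pairs, penalty functions.*

## 1 Introduction

Let $f:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous (lsc) and finite at $x$. As in [14], we write $v\in\hat\partial f(x)$, and call $v$ a *regular* subgradient, when

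$$f(x')\ge f(x)+v\cdot(x'-x)+o(\|x'-x\|). \tag{1.1}$$

We write $v\in\partial f(x)$ when $v$ is a limit of vectors $v^\nu\in\hat\partial f(x^\nu)$ with $x^\nu\to x$ and $f(x^\nu)\to f(x)$. A pair $(x,v)$ is *monotonically related* to a set $G\subset\mathbb R^n\times\mathbb R^n$ if

$$(w-v)\cdot(y-x)\ge0\quad\text{for all }(y,w)\in G. \tag{1.2}$$

The set $G$ is *monotone* if (1.2) holds for every $(x,v)\in G$. It is *strongly monotone* with modulus $\sigma>0$ if this stays true with $\sigma\|y-x\|^2$ in place of $0$.

By a theorem of Poliquin [9], monotonicity of the whole graph of $\partial f$ forces $f$ to be convex. Rockafellar [12] determined what monotonicity of a small piece of that graph says about $f$. Our purpose is to give a short proof of his result.

Fix $\bar v\in\partial f(\bar x)$. An *$f$-localization* will mean a set of the form

$$G=[X_\varepsilon\times V]\cap\operatorname{gph}\partial f,\qquad X_\varepsilon=\{x\in X\mid f(x)<f(\bar x)+\varepsilon\}, \tag{1.3}$$

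where $X\times V$ is a neighborhood of $(\bar x,\bar v)$ and $\varepsilon>0$. The two concepts to be compared are those of [12].

**Definition 1** ($f$-local monotonicity). *The mapping $\partial f$ is $f$-locally monotone around $(\bar x,\bar v)$ if some $f$-localization (1.3) is monotone. It is $f$-locally maximal monotone there if some $f$-localization is maximal among the monotone subsets of its neighborhood $X\times V$. The strong versions are obtained by reading "strongly monotone with modulus $\sigma$" for "monotone."*

**Definition 2** (variational convexity). *The function $f$ is variationally convex at $\bar x$ for $\bar v$ if one can find an open convex neighborhood $X\times V$ of $(\bar x,\bar v)$, a number $\varepsilon>0$ and a convex lsc function $\hat f\le f$ on $X$ with*

$$[X_\varepsilon\times V]\cap\operatorname{gph}\partial f=[X\times V]\cap\operatorname{gph}\partial\hat f, \tag{1.4}$$

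*and with $\hat f(x)=f(x)$ for all $(x,v)$ in this set. If $\hat f$ can be chosen so that $\hat f-\frac\sigma2\|\cdot\|^2$ is convex on $X$, where $\sigma>0$, then $f$ is variationally strongly convex with modulus $\sigma$.*

Here are Theorems 1 and 2 of [12].

**Theorem 1** (monotonicity and variational convexity). *For lsc $f$ and $\bar v\in\hat\partial f(\bar x)$, these four conditions are equivalent:*

(a) *$\partial f$ is $f$-locally monotone around $(\bar x,\bar v)$;*

(a′) *$\partial f$ is $f$-locally maximal monotone around $(\bar x,\bar v)$;*

(b) *$f$ is variationally convex at $\bar x$ for $\bar v$;*

(c) *some $f$-localization (1.3), with $X\times V$ convex, satisfies*

$$f(x')\ge f(x)+v\cdot(x'-x)\quad\text{for all }(x,v)\in G,\ x'\in X. \tag{1.5}$$

**Theorem 2** (the strong version). *For lsc $f$, $\bar v\in\hat\partial f(\bar x)$ and $\sigma>0$, these four conditions are equivalent:*

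(a) *$\partial f$ is $f$-locally strongly monotone around $(\bar x,\bar v)$ with modulus $\sigma$;*

(a′) *$\partial f$ is $f$-locally maximal strongly monotone around $(\bar x,\bar v)$ with modulus $\sigma$;*

(b) *$f$ is variationally strongly convex at $\bar x$ for $\bar v$ with modulus $\sigma$;*

(c) *some $f$-localization (1.3), with $X\times V$ convex, satisfies*

$$f(x')\ge f(x)+v\cdot(x'-x)+\tfrac\sigma2\|x'-x\|^2\quad\text{for all }(x,v)\in G,\ x'\in X. \tag{1.6}$$

The work in [12] lies in two implications. For (a)⇒(c), a penalized minimum value is studied as a function of a radius. Its subgradients are estimated through parametric optimization and the theory of lower-$\mathcal C^1$ functions. This yields a threshold radius for each pair $(x,v)$, and epi-convergence then keeps the thresholds away from zero. For (c)⇒(b) there is a second minimization and a second appeal to epi-convergence.

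In Section 2 both implications are read off from Lemma 1, which says that a pair near $(\bar x,\bar v)$ that is monotonically related to an $f$-localization belongs to it and satisfies the subgradient inequality on a fixed ball. The proof of that lemma uses only (1.1), the gradient inequality for a smooth convex function, and the attainment of a minimum on a compact set.

The closest earlier argument is global in the subgradient variable. Jules and Lassonde [2] showed that $x$ minimizes $f$ on an open convex set when $(x,0)$ is monotonically related to *all* subgradient pairs over that set. Ivanov and Zlateva [1] proved such a test with barrier functions, and passed from it to convexity through a supremum of affine functions. We follow the same plan. However, a barrier has unbounded gradients and can produce subgradients outside $V$, about which nothing is assumed here.

Our penalty is instead zero on a ball and quadratic outside it. That shape, and the idea of testing monotonicity against the penalty's gradient, are already in [12]. What is added is the scaling, which lets regularity of $\bar v$ confine the minimizer for all nearby pairs at once, and a small strictly convex term, which forces the minimizer to be $x$. The formula for $\hat f$ and the quadratic shift in the strong case are also taken from [12]. The use of a lower estimate at $\bar x$ to confine minimizers goes back at least to the work of Poliquin and Rockafellar [10] on prox-regularity, where $\bar v$ has the stronger property of being a proximal subgradient.

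In later research, Theorem 1 was used in [5] to characterize variational convexity by Moreau envelopes. Versions in Banach spaces were developed in [4], with epi-convergence, resolvents and Moreau envelopes among the tools. The equivalence of (a), (b) and (c) was extended to negative moduli in [13], for which we rely on the restatement in [7, Proposition 2.2]. None of those results is used below.

It was asked in [12] whether $\bar v\in\partial f(\bar x)$ would suffice in place of $\bar v\in\hat\partial f(\bar x)$, and the recent statement in [7] retains the regularity assumption. Section 3 shows that it has to stay.

**Theorem 3** (need for regularity). *The function*

$$f(x_1,x_2)=\min\{\,|x_2|,\ |x_1|-|x_2|\,\} \tag{1.7}$$

*has $0\in\partial f(0)$. At $(\bar x,\bar v)=(0,0)$ it satisfies* (a) *and* (a′) *of Theorem 1, but neither* (b) *nor* (c). *For every $\sigma>0$, the same is true of $f+\frac\sigma2\|\cdot\|^2$ and the conditions of Theorem 2.*

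## 2 The proofs of Theorems 1 and 2

Let $\mathbb B$ and $\mathbb B^\circ$ be the closed and open unit balls. For a closed convex set $C$, let $\delta_C$ be its indicator function and $N_C(y)$ its normal cone at $y$, which is empty when $y\notin C$. We take the following textbook facts for granted.

- For $q$ of class $\mathcal C^1$, one has $\hat\partial(f+q)=\hat\partial f+\nabla q$ and $\partial(f+q)=\partial f+\nabla q$ [14, 8.8]. In particular, $-\nabla q(z)\in\hat\partial f(z)\subset\partial f(z)$ when $f+q$ has a finite local minimum at $z$.
- For a proper lsc convex function $g$, the mapping $\partial g$ is the subdifferential of convex analysis and is maximal monotone [14, 8.12, 12.17].
- For such $g$, the conjugate $g^*$ is proper, lsc and convex with $\partial g^*=(\partial g)^{-1}$. Moreover $\partial(g+\delta_C)=\partial g+N_C$ when $\operatorname{int}C$ meets $\operatorname{dom}g$ [11, Theorems 12.2, 23.5, 23.8].

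We prove the cycle (c)⇒(b)⇒(a′)⇒(a)⇒(c) for the two theorems together, regarding Theorem 1 as the case $\sigma=0$.

First we note that the last implication needs proof only for $\sigma=0$. Put $f_\sigma=f-\frac\sigma2\|\cdot-\bar x\|^2$, so that $\bar v\in\hat\partial f_\sigma(\bar x)$. The homeomorphism $L(x,v)=(x,v-\sigma(x-\bar x))$ fixes $(\bar x,\bar v)$ and carries $\operatorname{gph}\partial f$ onto $\operatorname{gph}\partial f_\sigma$, while $f$ and $f_\sigma$ differ by a continuous function vanishing at $\bar x$. Hence the image under $L$ of any $f$-localization contains an $f_\sigma$-localization, and the preimage of any $f_\sigma$-localization contains an $f$-localization. Also, $L$ turns strong monotonicity with modulus $\sigma$ into monotonicity. Under (a) of Theorem 2, the implication (a)⇒(c) of Theorem 1 for $f_\sigma$ therefore gives

$$f_\sigma(x')\ge f_\sigma(x)+(v-\sigma(x-\bar x))\cdot(x'-x)$$

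for all $(x,v)$ in some $f$-localization and all $x'$ in a fixed neighborhood of $\bar x$. On expanding the squares and shrinking the neighborhoods to balls, we get (1.6).

The next lemma is the heart of the proof. It does not assume that $G$ is monotone.

**Lemma 1.** *Let $\bar v\in\hat\partial f(\bar x)$, and let $G$ be any $f$-localization (1.3). There are open balls $X'\subset X$ and $V'\subset V$, centered at $\bar x$ and $\bar v$, such that every $(x,v)\in X'\times V'$ monotonically related to $G$ belongs to $G$ and satisfies*

$$f(x')\ge f(x)+v\cdot(x'-x)\quad\text{for all }x'\in X'. \tag{2.1}$$

**Proof.** We may suppose $\bar x=0$ and $f(0)=0$. Choose $\eta>0$ with $\bar v+17\eta\mathbb B\subset V$. By (1.1) there is $r>0$ such that

$$2r\mathbb B\subset X,\qquad r(2\|\bar v\|+3\eta)\le\varepsilon,\qquad f(y)\ge\bar v\cdot y-\eta\|y\|\ \text{ on }2r\mathbb B. \tag{2.2}$$

Take $X'=r\mathbb B^\circ$ and $V'=\bar v+\eta\mathbb B^\circ$, and let $(x,v)\in X'\times V'$ be monotonically related to $G$. For $t\in(0,1)$ set

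$$p(y)=\frac\eta r\Big[\,5\max\{0,\|y\|-r\}^2+t\|y-x\|^2\Big]. \tag{2.3}$$

This function is convex and $\mathcal C^1$. It vanishes at $x$ and is positive elsewhere. On $2r\mathbb B$ it has $\|\nabla p\|\le\frac\eta r[10r+6r]=16\eta$.

Let $z$ minimize the lsc function $\varphi(y)=f(y)-v\cdot y+p(y)$ over $2r\mathbb B$. Then

$$\varphi(z)\le\varphi(0)=p(0)<\eta r.$$

On the sphere $\|y\|=2r$, by contrast, (2.2) and $\|v-\bar v\|<\eta$ give $\varphi(y)\ge-4\eta r+5\eta r=\eta r$. Thus $z$ is interior to the ball, and so $w=v-\nabla p(z)$ belongs to $\partial f(z)$. Furthermore

$$\|w-\bar v\|<17\eta,\qquad f(z)\le\varphi(z)+v\cdot z<\eta r+2r(\|\bar v\|+\eta)\le\varepsilon.$$

Hence $(z,w)\in G$. From (1.2) and the convexity of $p$ we now have

$$0\le(w-v)\cdot(z-x)=\nabla p(z)\cdot(x-z)\le p(x)-p(z)=-p(z).$$

This forces $z=x$, and then $w=v$ because $\nabla p(x)=0$. Therefore $(x,v)\in G$. For $x'\in X'$, the inequality $\varphi(x)\le\varphi(x')$ reads

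$$f(x)-v\cdot x\le f(x')-v\cdot x'+t\,\frac\eta r\|x'-x\|^2,$$

and (2.1) follows on letting $t\searrow0$. $\square$

**From (c) to (b).** With $G$ as in (c), define

$$\hat f(x')=\sup_{(x,v)\in G}\Big\{f(x)+v\cdot(x'-x)+\tfrac\sigma2\|x'-x\|^2\Big\}. \tag{2.4}$$

Then $\hat f-\frac\sigma2\|\cdot\|^2$ is a supremum of affine functions, so it is lsc and convex, and $\hat f\le f$ on $X$ by (c). For $(x,v)\in G$, the term indexed by $(x,v)$ in (2.4) shows that $\hat f(x)=f(x)$ and $v\in\partial\hat f(x)$. Thus $\hat f$ is proper and $G\subset\operatorname{gph}\partial\hat f$.

Since $\operatorname{gph}\partial\hat f$ is monotone, each of its elements is monotonically related to $G$. By Lemma 1, those lying in $X'\times V'$ belong to $G$. Consequently

$$[X'\times V']\cap\operatorname{gph}\partial\hat f=[X'\times V']\cap G=[X'_\varepsilon\times V']\cap\operatorname{gph}\partial f,$$

which gives (b).

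**From (b) to (a′).** This step involves only convex analysis.

**Lemma 2.** *Let $g$ be proper, lsc and convex with $\bar v\in\partial g(\bar x)$, and let $X$ and $V$ be open balls centered at $\bar x$ and $\bar v$. Then $H=[X\times V]\cap\operatorname{gph}\partial g$ is maximal among the monotone subsets of $X\times V$.*

**Proof.** After a translation and the subtraction of a linear function, $(\bar x,\bar v)=(0,0)$. Let $(x,v)\in X\times V$ be monotonically related to $H$. We must show that $(x,v)\in H$.

Choose closed balls $C\subset X$ and $D\subset V$, centered at $0$, with $x\in\operatorname{int}C$ and $v\in\operatorname{int}D$. Let $h=(g+\delta_C)^*+\delta_D$. Both $g$ and $(g+\delta_C)^*$ are finite at $0$, so $\partial h=(\partial g+N_C)^{-1}+N_D$. The graph of $\partial h$ thus consists of the pairs

$$(w+a,\ y+b)\quad\text{with}\quad w\in\partial g(y),\quad a\in N_C(y),\quad b\in N_D(w+a). \tag{2.5}$$

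Here $y\in C$ and $w+a\in D$. The vector $a$ is a nonnegative multiple of $y$, and $w\cdot y\ge0$ because $0\in\partial g(0)$. Hence $\|w\|\le\|w+a\|$, so $w\in D$ and $(y,w)\in H$. It follows that

$$(w+a-v)\cdot(y+b-x)=(w-v)\cdot(y-x)+a\cdot(y-x)+b\cdot(w+a-v)\ge0,$$

each of the three terms being nonnegative. Since $\partial h$ is maximal monotone, $(v,x)$ is itself of the form (2.5). In that representation $b\in N_D(v)=\{0\}$, and then $a\in N_C(x)=\{0\}$. Therefore $(x,v)=(y,w)\in H$. $\square$

Now assume (b). Take a closed ball $K\subset X$ centered at $\bar x$, and let $g$ equal $\hat f$ on $K$ and $\infty$ elsewhere. Replace $X$ by $\operatorname{int}K$, and $V$ by a smaller open ball centered at $\bar v$. Then (1.4) persists with $g$ in place of $\hat f$. By Lemma 2, the $f$-localization on its left side is maximal among the monotone subsets of $X\times V$. When $\sigma>0$ it is also strongly monotone with modulus $\sigma$, because $g-\frac\sigma2\|\cdot\|^2$ is convex. This proves (a′), and (a′) includes (a).

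**From (a) to (c).** As noted above, we may take $\sigma=0$. Apply Lemma 1 to a monotone $f$-localization $G$. Every pair in $[X'_\varepsilon\times V']\cap\operatorname{gph}\partial f$ lies in $G$, so it is monotonically related to $G$ and satisfies (2.1). That is (c), and Theorems 1 and 2 are proved. $\square$

Lemma 2 has no counterpart in [12], where (b)⇒(a′) is treated as immediate. It is indeed immediate, and the lemma can be skipped, if local maximality is taken to mean local agreement with a globally maximal monotone mapping, as in [6]. The argument above covers that meaning as well as the one in Definition 1.

For the meaning in Definition 1, the shape of the neighborhood matters. Take $g=\frac12\|\cdot\|^2$ on $\mathbb R^2$, and let $X$ and $V$ be the open $\delta$-neighborhoods of the segments from $0$ to $x=(1,0)$ and from $0$ to $v=(1,1)$. The set $H=\{(y,y)\mid y\in X\cap V\}$ shrinks to the origin as $\delta\searrow0$. Since $v\cdot x=1$, the pair $(x,v)\notin H$ is monotonically related to $H$ for small $\delta$.

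The two meanings are compared in [3, Theorem 3.3], whose proof gives maximality in a sheared neighborhood rather than a product. Adding a normal cone mapping, as in Lemma 2, is a standard way to localize maximality in one of the two variables; see [8, Section 4].

## 3 The role of the regularity assumption

In either theorem, each of (b) and (c) implies

$$f(x')\ge f(\bar x)+\bar v\cdot(x'-\bar x)\quad\text{for all }x'\text{ near }\bar x. \tag{3.1}$$

For (c), take $(x,v)=(\bar x,\bar v)$. For (b), combine $f\ge\hat f$ with $\hat f(\bar x)=f(\bar x)$ and $\bar v\in\partial\hat f(\bar x)$. These two conditions thus make $\bar v$ regular automatically, and the question is whether (a) or (a′) does so too.

Condition (a) plainly does not. For $f(x)=-|x|$ on $\mathbb R$, the graph of $\partial f$ near $(0,1)$ is a horizontal segment ending at that point, yet $\hat\partial f(0)=\emptyset$. That segment is not maximal, however. A second variable makes maximality possible.

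**Proof of Theorem 3.** Write $f=\min\{f_1,f_2\}$ with $f_1(x)=|x_2|$ and $f_2(x)=|x_1|-|x_2|$. We claim that

$$[\mathbb R^2\times\mathbb B^\circ]\cap\operatorname{gph}\partial f=\{(x,v)\mid x_2=0,\ v_1=0,\ |v_2|<1\}=[\mathbb R^2\times\mathbb B^\circ]\cap\operatorname{gph}\partial f_1. \tag{3.2}$$

The second equality is clear. For the first, let $v\in\hat\partial f(x)$ with $\|v\|<1$, and pick $i$ with $f_i(x)=f(x)$. Since $f_i\ge f$, we have $v\in\hat\partial f_i(x)$. If $i=2$, then $v_2$ would be a regular subgradient of $-|\cdot|$ at $x_2$, which requires $|v_2|=1$. So $i=1$, and hence $x_2=0$ and $v_1=0$. Passing to limits gives the inclusion "$\subset$".

Conversely, $f$ agrees with $f_1$ near every point $(x_1,0)$ with $x_1\ne0$, so $(0,v_2)\in\hat\partial f(x_1,0)$ whenever $|v_2|<1$. Letting $x_1\to0$ shows that $(0,v_2)\in\partial f(0,0)$ as well. This establishes (3.2), and in particular $0\in\partial f(0)$.

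Because $f$ vanishes where $x_2=0$, truncation by $\varepsilon$ removes nothing from the set (3.2). Lemma 2, applied to the convex function $f_1$ with $X=V=\mathbb B^\circ$, now yields (a′) and hence (a). But $f(0,x_2)=-|x_2|$, so (3.1) fails, and (b) and (c) fail with it.

Finally, let $q=\frac\sigma2\|\cdot\|^2$, $X=\frac1{2\sigma}\mathbb B^\circ$ and $V=\frac12\mathbb B^\circ$. On $X\times V$ we have $\|v-\sigma x\|<1$, so by (3.2) the graphs of $\partial(f+q)$ and $\partial(f_1+q)$ agree there. At their common elements, $(f+q)(x)=q(x)<\frac1{8\sigma}$. The function $f_1+q$ is strongly convex with modulus $\sigma$, so Lemma 2 gives (a′) of Theorem 2 for $f+q$, with $\varepsilon=\frac1{8\sigma}$. Once more (3.1) fails, since $(f+q)(0,x_2)=-|x_2|+\frac\sigma2x_2^2<0$ for small $x_2\ne0$. $\square$
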